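# A LÉVY–KHINTCHINE THEOREM FOR RANDOMISED STOPPING RULES

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the model of Hobson and Zeng an agent compares stopping and continuing at Poisson times, makes random errors, and anticipates her future errors. We classify the continuous-time limits of this model for arbitrary sequences of monotone Lipschitz rules. The state is a Brownian motion with drift in any dimension, the payoff is smooth, and waiting is unprofitable outside a bounded set. Along a subsequence, either the option value disappears, or the values converge to a solution of a problem specified by a rate function and a number $a\ge0$, the Gaussian variance of the accumulated errors. When $a>0$, smooth fit is replaced by a kink condition with slope $\sqrt{2a}$, in the viscosity sense. We identify exactly which limiting rules determine the limit of the best equilibrium, for all but countably many values of a running reward. We also give a necessary and sufficient condition for the best equilibrium to be asymptotically optimal. For the perpetual call, which we treat separately, purely Gaussian errors lead to an explicit, prematurely low exercise threshold.

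*Keywords:* Randomised stopping; stochastic choice; smooth fit; Lévy–Khintchine formula; Bernoulli free boundary problem

2020 Mathematics Subject Classification: Primary 60G40; Secondary 35R35, 91B06

## 1. Introduction

People who meet the same stopping problem twice often stop in different places. Strack and Viefers [18] describe this by letting the probability of stopping depend on the payoff and on a perceived value of continuing, which they take to be the optimal value. We call their agent *naive*. Hobson and Zeng [13] consider a *sophisticated* agent, who perceives the value that her noisy behaviour really earns. Her successive selves play a quantal response equilibrium in the spirit of McKelvey and Palfrey [17]. Hobson and Zeng solve the problem for Poisson decision times, and propose a continuous-time model by taking a formal limit of one particular rule.

This leaves two basic questions. Which continuous-time models can arise from frequent noisy decisions? And when are the errors small enough for classical optimal stopping to be a good description? The difficulty is that the feedback is not monotone, so equilibria need not be unique and no comparison principle is available to identify the limit. Moreover, a general sequence of rules may involve errors on many scales at once.

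We answer both questions for a Brownian motion with drift in $\mathbb R^d$ and a smooth payoff, when waiting is unprofitable outside a bounded set. The answer is governed by the limit theory for sums of independent random variables. The Lévy measure of the accumulated errors becomes a stopping rate, and the model of [13] is of this kind. The Gaussian part produces a barrier at which the agent stops for certain, and at which the value meets the payoff at a prescribed angle. If the accumulated variance diverges, the option to wait becomes worthless.

One consequence is that self-knowledge can be very expensive. With logit errors of size $\epsilon\to0$ at rate $\lambda\to\infty$, the naive agent is asymptotically optimal as soon as $\epsilon\log\lambda\to0$. The sophisticated agent, in her best equilibrium, is asymptotically optimal if and only if $\lambda\epsilon^2\to0$. She loses the whole option value if $\lambda\epsilon^2\to\infty$.

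Optimal stopping at Poisson times goes back to Dupuis and Wang [9], and Lange and Ralph [15] analyse its high-intensity limit. Entropy-regularised stopping, as in Dong [8], also produces stopping rates. In these works the agent optimises. Closer to us are Gad and Pedersen [10], who let the exercise rate of a finite-horizon put depend on its own price and give a sufficient condition for convergence to the rational price. Their condition is of first order in the errors, whereas the sharp condition in our setting is of second order.

Our limits include the free boundary problems of Alt and Caffarelli [3] and Alt and Phillips [4]. Allen et al. [2] treat non-homogeneous versions of the latter. It is well known in combustion theory that a concentrating reaction term of fixed shape produces a gradient condition; see Berestycki et al. [5] and, with a forcing term, Lederman and Wolanski [16]. From that literature we borrow composition with one-dimensional profiles, sup-convolution over balls (see [7]), and relaxed subsolutions (see Abedin et al. [1]). To our knowledge the connection with stochastic choice is new, as are the classification over all rules and the criterion for convergence of the largest solutions.

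Section 3 contains the classification, Section 4 the results on small errors, and Section 5 the call. The proofs are in the appendices.

## 2. Problem Specification

Let $dX_t=\mu(X_t)dt+dW_t$ in $\mathbb R^d$, with generator $\mathcal L=\frac12\Delta+\mu\cdot\nabla$. After a change of coordinates this includes non-degenerate exponential Brownian motion. Given a payoff $g$ and a discount rate $\beta>0$, let $w(x)=\sup_\tau\mathbb E^x[e^{-\beta\tau}g(X_\tau)]$. Nothing is paid if $\tau=\infty$.

Opportunities to stop arrive at rate $\lambda$. At each one the agent draws an independent error $Z$, and stops if $g+hZ>c$. Here $c$ is the perceived continuation value and the function $h>0$ is the scale of the errors. She therefore stops at rate $\Lambda((c-g)/h)$, where
$$\Lambda(z)=\lambda\,\mathbb P(Z>z).$$
We call any bounded, Lipschitz, non-increasing $\Lambda:\mathbb R\to[0,\infty)$ a *rule*, so that $Z$ may be infinite. Write $G^c$ for the resulting expected discounted payoff. The naive agent earns $G^w$. An *equilibrium* is a function $G$ with $G^G=G$, and its *premium* is $u=(G-g)/h$.

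Define
$$\mathcal Au=\frac{(\mathcal L-\beta)(hu)}{h}=\mathcal Du-\gamma u,\qquad \mathcal D=\tfrac12\Delta+b\cdot\nabla,\qquad f=\frac{(\mathcal L-\beta)g}{h},$$
where $b=\mu+\nabla\log h$ and $\gamma=\beta-\mathcal Lh/h$. Except for the call in Section 5, we assume the following throughout.

**Hypothesis 1.**

(a) *The functions $g,h$ are $C^2$, $g/h$ is bounded, and $\mu,b,\gamma,f$ are bounded and Lipschitz.*

(b) *There is a bounded $C^2$ function $\chi\ge1$ with $\mathcal A\chi\le-1$.*

(c) *We have $\gamma\ge0$ outside a compact set, and $k_0:=-\limsup_{|x|\to\infty}f(x)>0$.*

Part (b) says that discounting dominates the growth of $h$, and is automatic if $h=1$. By Lemma A.1, equilibrium premia are exactly the bounded $C^2$ solutions of
$$\mathcal Au+f=\ell(u),\qquad \ell(z):=z\Lambda(z).\tag{1}$$
There is a largest solution $\bar u$, the *best equilibrium*, which is preferred in every state.

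A running reward $kh(X_t)$, with $k<k_0$, replaces $f$ by $f+k$. All results below apply to this modified problem, and we write $\bar u_k$ for its best premium.

### 2.1. The base cases

Rules depending on $g-c$ correspond to $h=1$. The logit rule is $\Lambda(z)=\lambda/(1+e^{z/\epsilon})$.

Rules depending on $g/c$ correspond to $h=g$. The stopping probability $g/(g+\xi c)$ of [13] gives $\Lambda(z)=\lambda/(1+\xi(1+z)^+)$. With $\xi=\lambda/\eta$ and $\lambda\to\infty$ this tends to $\eta/(1+z)^+$.

## 3. The continuous-time limits

For a sequence of rules $\Lambda_n$ and $z\ge0$, put
$$V_n(z)=2\int_0^zt\Lambda_n(t)\,dt=\lambda_n\mathbb E[(Z_n^+\wedge z)^2].$$

A *Lévy pair* $(a,\Lambda)$ consists of a number $a\ge0$ and a non-increasing, right-continuous $\Lambda:\mathbb R\to[0,\infty]$ with $\int_0^1z\Lambda(z)dz<\infty$. It is *hard* if $\Lambda=\infty$ on $(-\infty,0)$, and *soft* otherwise. A soft pair is required to have $a=0$. A pair is *regular* if
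$$a=0\qquad\text{or}\qquad\liminf_{z\downarrow0}z\Lambda(z)=0.$$
We write $\Lambda_n\to(a,\Lambda)$ if $\Lambda_n\to\Lambda$ in $[0,\infty]$ at the continuity points of $\Lambda$, and
$$V_n(z)\to V(z):=a+2\int_0^zt\Lambda(t)\,dt\qquad\text{for all }z>0.$$
We say that the sequence *explodes* if $V_n(1)\to\infty$.

If $\Lambda(\infty)=0$, then on $(0,\infty)$ the function $\Lambda$ is the tail of a Lévy measure. Our conditions on $(0,\infty)$ are then the classical ones [12] for the centred sum of the errors $Z_n^+$ made in unit time to converge to an infinitely divisible law with that Lévy measure and Gaussian variance $a$.

Every sequence of rules has a subsequence which explodes or converges to a pair. This follows from Helly's theorem, the bound $z^2\Lambda_n(z)\le V_n(z)$, bounded convergence and Fatou's lemma. Conversely, by dominated convergence, every pair is the limit of the rules
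$$\Lambda_n(z)=\int_0^1n\wedge\Lambda(z-t/n^2)\,dt+\frac{3a}{\epsilon_n^2}\Big(1-\frac{z^+}{\epsilon_n}\Big)^+,\tag{2}$$
for any $\epsilon_n\downarrow0$.

Test functions $\phi$ are always $C^2$. We say that $\phi$ touches $u$ from above on $F$ at $x\in F$ if $\phi(x)=u(x)$ and $\phi\ge u$ on $F$ near $x$. Touching from below is defined similarly, and $F=\mathbb R^d$ unless stated otherwise.

**Problem 1. (Limiting formulation.)** *Find a bounded Lipschitz function $u$, non-negative if the pair is hard, with the following properties. Here $\Omega=\{u>0\}$ for a hard pair and $\Omega=\mathbb R^d$ for a soft pair.*

(P1) *We have $u\in W^{2,p}_{loc}(\Omega)$ for all $p<\infty$, and $\mathcal Au+f=\rho u$ a.e. in $\Omega$, for a locally bounded rate $\rho$ with $\Lambda(u)\le\rho\le\Lambda(u-)$.*

(P2) *If the pair is hard and $\phi$ touches $u$ from below at a zero of $u$, then $|\nabla\phi|^2\le2a$ there.*

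(P3) *If $a>0$, there is a compact set $F\supseteq\Omega$ such that, whenever $\phi$ touches $u$ from above on $F$ at a zero of $u$, we have at that point either $|\nabla\phi|^2\ge2a$, or else $\nabla\phi=0$ and $(\frac12\Delta\phi)^++f\ge0$.*

A solution is *proper* if $a=0$ or if one can take $F=\overline\Omega$. For a proper solution and a hard pair, (P2) and (P3) are a viscosity form of
$$|\nabla u|^2=2a\quad\text{on }\partial\Omega.\tag{3}$$
For $a=0$ this is smooth fit. For any solution, $g+hu$ is the value of stopping at rate $\rho(X)$ inside $\Omega$ and immediately on leaving $\Omega$; see Lemma A.1.

**Theorem 3.1.** *Assume Hypothesis 1. Let $\Lambda_n$ be rules, and let $u_n$ be any corresponding equilibrium premia.*

(i) *If $\Lambda_n$ explodes, then $u_n\to0$ uniformly.*

(ii) *If $\Lambda_n\to(a,\Lambda)$, then the $u_n$ are uniformly bounded and uniformly Lipschitz, and every locally uniform limit point solves Problem 1.*

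(iii) *If the pair is also regular, then for all but countably many $k<k_0$, Problem 1 for $f+k$ has a largest solution. This solution is proper, and the best premia $\bar u_{n,k}$ converge to it locally uniformly. The exceptional set does not depend on the approximating sequence.*

For the converse, call a problem satisfying Hypothesis 1 with $d=1$, $\mu=0$ and $h=1$ a *test problem*.

**Theorem 3.2.** (i) *Suppose that in every test problem $\bar u_{n,k}$ converges pointwise for all but countably many $k<k_0$. Then $\Lambda_n$ explodes or converges to a Lévy pair.*

(ii) *For every pair which is not regular, there are rules converging to it, a test problem, and an interval of values of $k$ for which $\bar u_{n,k}$ does not converge.*

For the soft pair with $\Lambda(z)=\eta/(1+z)^+$ and $h=g$, condition (P1) is equation (32) of [13] with $c=G$. So, under Hypothesis 1, the formal limit taken there is justified.

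Some selection is unavoidable in Theorem 3.1(iii), because when $a>0$ there are always equilibria with $u_n\to0$ (Remark A.1). In these the agent stops at once because she expects to do so a moment later.

## 4. Small errors

**Theorem 4.1.** *Assume Hypothesis 1 and $w\not\equiv g$.*

(i) *The best equilibrium values converge pointwise to $w$ if and only if $V_n(1)\to0$ and $\Lambda_n(z)\to\infty$ for every $z<0$.*

(ii) *The naive values converge pointwise to $w$ whenever $\Lambda_n(0)\to\infty$ and $\Lambda_n(z)\to0$ for every $z>0$.*

To illustrate, let $\Lambda_n(z)=\lambda_n\mathbb P(\epsilon_nZ>z)$ with $\lambda_n\to\infty$ and $\epsilon_n\to0$, where $Z$ has a bounded density and $\mathbb P(Z>0)>0$. The limiting pairs below are hard and regular.

### 4.1. Finite variance

Suppose $\mathbb E[(Z^+)^2]<\infty$ and $\lambda_n\epsilon_n^2\to\kappa$. If $\kappa=\infty$ the rules explode. Otherwise $\Lambda=0$ on $(0,\infty)$ and $a=\kappa\mathbb E[(Z^+)^2]$. For the logit rule $a=\kappa\pi^2/6$, and the limiting problem is
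$$\mathcal LG=\beta G\ \text{ in }\{G>g\},\qquad|\nabla(G-g)|=\pi\sqrt{\kappa/3}\ \text{ on }\partial\{G>g\}.$$

### 4.2. Heavy tails

Suppose $\mathbb P(Z>z)\sim z^{-\alpha}$ with $0<\alpha<2$, and $\lambda_n\epsilon_n^\alpha\to\kappa<\infty$. Then $a=0$, and we obtain the Alt–Phillips equation $\mathcal Au+f=\kappa u^{1-\alpha}$ in $\{u>0\}$, with smooth fit. When $\alpha=1$ the errors act as a running cost $\kappa h$.

### 4.3. Discussion

The following heuristic explains (3). Where $u$ is small, the dominant terms of (1) in the normal direction are $\frac12u''=u\Lambda_n(u)$. Integrating gives $(u')^2=2V_n(u)$, so the slope gained across an infinitesimal layer is $\sqrt{2a}$.

In behavioural terms, errors near the boundary lower the continuation value. The sophisticated agent recognises this, which makes errors more likely a little further from the boundary, and so on. The naive agent is spared this feedback. It is enough that her largest error per unit time be small, whereas the sophisticated agent needs the sum of the squares to be small.

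## 5. Call payoffs

We now take the main example of [13]. Let $dS/S=\mu_0dt+\sigma dW$ with $\sigma>0$ and $\beta>\mu_0$, and let $h=g=(S-K)^+$ with $K>0$. The agent stops at rate $\Lambda(c/g-1)$ when $S>K$, and does not stop otherwise.

Let $\theta>1$ solve $\frac12\sigma^2\theta(\theta-1)+\mu_0\theta=\beta$. Exercise at a threshold $L$ has value $G_L=(L-K)(S/L)^\theta$ for $S\le L$, and $G_L=g$ for $S\ge L$. Classically $w=G_{L^*}$, where $L^*=\theta K/(\theta-1)$.

**Theorem 5.1.** *Every rule has an equilibrium. Suppose that $\Lambda_n$ converges to a hard pair $(a,\Lambda)$ with $\Lambda=0$ on $(0,\infty)$. Then every sequence of equilibria converges pointwise to $G_{L_a}$, where*
$$L_a=\frac{\theta_a}{\theta_a-1}K,\qquad\theta_a=\theta+\frac{\sqrt{2a}}{\sigma}.$$
*If $a>0$, the stopping times converge in law on $[0,\infty]$ to $\inf\{t:S_t\ge L_a\}$.*

Here no selection and no exceptional set are needed. As an example, take the stopping probability $g^m/(g^m+c^m)$, which is the base case of [13] when $m=1$. If $m\to\infty$ and $\lambda/m^2\to\kappa\in(0,\infty)$, then $a=\kappa\pi^2/6$. For $\kappa=1$ and the parameters $(\beta,\mu_0,\sigma,K)=(5,3,2,1)$ of [13], the threshold falls from $3.85$ to $1.80$, although each individual error tends to zero.

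## Appendix A. Proof of Theorem 3.1

The argument has three parts.

- A gradient bound, depending on the rule only through $V(1)$, gives compactness (Lemma A.2).
- Every limit point solves Problem 1 (Proposition A.1).
- After an arbitrarily small increase in $k$, every subsolution of the limiting problem can be converted into subsolutions of (1) (Proposition A.2).

We write $\|\cdot\|$ for the supremum norm. Differential inequalities for continuous functions are meant in the viscosity sense. From [11, Chapters 6, 8 and 9] we use interior Schauder and $W^{2,p}$ estimates and, for $v\in C^2(B_r)$ with $r\le1$,
$$|\nabla v(0)|\le C\big(\|v\|/r+r\|\mathcal Dv\|\big),\qquad v(0)\le C\Big(\inf_{B_{r/2}}v+r^2\|\mathcal Dv\|\Big)\ \text{ if }v\ge0.\tag{4}$$
We also use Itô's formula for $W^{2,p}$ functions [14, Section 2.10], and Bony's principle [6]: at a local maximum of $v\in W^{2,p}$, $p>d$, the essential lower limit of $\Delta v$ is non-positive.

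**Lemma A.1.** (i) *Stopping at a bounded Borel rate $\rho(X)\ge0$ has value $g+hu$, where $u$ is the unique bounded $W^{2,p}_{loc}$ solution of $\mathcal Au+f=\rho u$. Moreover $|u|\le\|f\|\chi$. Solutions of Problem 1 have the interpretation stated in Section 3.*

(ii) *There is $R$ such that every bounded continuous $v$ with $\mathcal Av+f\ge0$ on $\{v>0\}$ satisfies $v\le\|f\|\chi$ and $\{v>0\}\subset B_R$.*

(iii) *Equation (1) has a bounded $C^2$ solution which dominates every bounded continuous $v$ with $\mathcal Av+f\ge\ell(v)$.*

*Proof.* (i) The function $h$ grows at most exponentially. Hypothesis 1(b) gives $\mathbb E^x\int_0^\infty e^{-\beta t}h(X_t)dt\le(h\chi)(x)$ and $\mathbb E^x[e^{-\beta t}h(X_t)]\to0$. By Dynkin's formula, any stopping time $\tau$ therefore has value
$$g(x)+\mathbb E^x\int_0^\tau e^{-\beta t}(hf)(X_t)\,dt.$$
The first two claims now follow from the Feynman–Kac formula. For a solution of Problem 1, apply Itô's formula to $e^{-\beta t-\int_0^t\rho(X_s)ds}(hu)(X_t)$ on compact sets exhausting $\Omega$, and use $u=0$ on $\partial\Omega$.

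(ii) Put $\langle x\rangle=\sqrt{1+|x|^2}$. For large $N$ we have $\mathcal A(\langle x\rangle+N\chi)<0$. If a bounded continuous $v$ is positive somewhere, a positive multiple of $\langle x\rangle+N\chi$ touches it from above. Hence
$$\mathcal Av\ge0\text{ on }\{v>0\}\quad\Longrightarrow\quad v\le0.\tag{5}$$
Applying this to $v-\|f\|\chi$ gives the upper bound.

If $v(x_0)>0$, then $v-\varepsilon\langle\cdot-x_0\rangle$ attains its maximum within distance $1+\|f\|\|\chi\|/\varepsilon$ of $x_0$, at a point where $v>0$. At that point $C\varepsilon-\gamma v+f\ge0$. For $\varepsilon$ small and then $|x_0|$ large, this contradicts Hypothesis 1(c).

(iii) The functions $\|f\|\chi$ and $-\|f\|\chi$ are a supersolution and a subsolution. Choose $\lambda_0>0$ so that $\lambda_0z-\ell(z)$ is increasing for $|z|\le\|f\|\|\chi\|$, and iterate
$$(\lambda_0-\mathcal A)v_{j+1}=f+\lambda_0v_j-\ell(v_j),\qquad v_0=\|f\|\chi.$$
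By (ii) and (5), the $v_j$ decrease and dominate $\max(v,-\|f\|\chi)$ for every subsolution $v$. By interior estimates they converge to a solution. □

**Lemma A.2.** *Let $\Lambda$ be a rule and $V(z)=2\int_0^z\ell$. Let $R\le1$ and $u\in C^2(B_R)$, and suppose that $|u|$, $|b|$ and $|\mathcal Du-\ell(u)|$ are at most $M$. Then $\ell(u)\ge-C$ in $B_{R/2}$. If also $V(1)\le M$, then $|\nabla u(0)|\le C$. Here $C$ depends only on $d,M,R$.*

*Proof.* For $x_0\in B_{R/2}$, the function $u+32MR^{-2}|\cdot-x_0|^2$ attains its minimum over $B_{R/2}(x_0)$ at an interior point $x_1$. There $u(x_1)\le u(x_0)$ and $\ell(u(x_1))\ge-C$. Since $\ell$ is non-decreasing on $(-\infty,0]$ and non-negative elsewhere, the first claim follows.

Let $m=\sup_{B_{R/2}}u^-$ and $v=u+m$, so that $v\ge0$ in $B_{R/2}$ and $m\Lambda(0)\le C$. Where $u\le m$ we have $|\ell(u)|\le C$. Where $u>m$ we have $0\le\ell(u)\le V(u)/u\le C/v$. Thus
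$$|\mathcal Dv|\le C/v\quad\text{in }B_{R/2}.\tag{6}$$

Next, for $\varepsilon>0$ put $q(z)=\sqrt{\varepsilon^2+2V(z^+)}$ and $H(z)=\int_0^zdt/q(t)$. Differentiation gives $q(u)\mathcal D[H(u)]=\mathcal Du-\ell(u)^+|\nabla[H(u)]|^2$. Hence
$$\mathcal D[H(u)]\le M/\varepsilon\quad\text{wherever }|\nabla[H(u)]|\ge1.\tag{7}$$
Take $\varepsilon=1$ and $\zeta=H(u)-H(-m)$, so that $v/C\le\zeta\le v$. We claim that
$$v(x)\le Cs,\qquad s:=v(x_0)+|x-x_0|,\qquad x,x_0\in B_{R/10}.\tag{8}$$

We may assume $v(x)>s$. Let $r\le|x-x_0|$ be the distance from $x$ to $\{v\le s\}$, attained at $y$. By (4) and (6), $\zeta\ge A:=v(x)/C-Cs$ on $B_{r/2}(x)$. On the annulus $r/2\le|\cdot-x|\le2r$, compare $\zeta$ with
$$A\,\frac{(r/|\cdot-x|)^N-2^{-N}}{2^N-2^{-N}},$$
where $N=N(d,M)$ is large. If $A\ge Cr$, this barrier has gradient of norm greater than $1$, and its image under $\mathcal D$ exceeds $M$. It lies below $\zeta$ on the boundary, and so by (7) throughout the annulus. Then $A\le C\zeta(y)\le Cs$. If instead $A<Cr$, again $A\le Cs$. This proves (8).

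If $v(0)=0$ then $\nabla v(0)=0$. Otherwise, applying (8) in both directions shows that $v$ is comparable to $v(0)$ on a ball of radius $v(0)/C$. Now (4) and (6) give the gradient bound. □

**Lemma A.3.** *Let $\Lambda$ be a rule, let $N,\delta>0$, and let $t$ minimise $\int_0^t(\ell-N-1)$ over $[0,\delta]$. Suppose $0<P<2V(\delta)-4(N+1)\delta$. Then $t>0$ and $\ell(t)>N$. Moreover there is a continuous function $U$, equal to $t$ on $(-\infty,0]$ and strictly increasing on $[0,\infty)$, with $|U(y)-y|\le\delta+\sqrt{P\delta}$ for $y\ge0$, which has the following property. If $U(\phi)$ touches $u\in C^2$ from above at a point where $|\nabla\phi|^2\le P$, then at that point*
$$\mathcal Du-\ell(u)\le\max\big\{\mathcal D\phi,\ (\mathcal D\phi)^+-N|\nabla\phi|^2/P\big\}.\tag{9}$$

*Proof.* Put $Q(z)=\frac4P\int_t^z(\ell-N)$. Minimality gives $Q(z)\ge4(z-t)/P$ on $[t,\delta]$, and $Q(\delta)\ge\frac4P\int_0^\delta(\ell-N-1)>1$. Thus $t<\delta$ and $\ell(t)\ge N+1$, which forces $t>0$.

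Let $U$ be the strictly increasing solution of $U'=\sqrt{Q(U)}$ from $U(0)=t$, until $U'$ first equals $1$. This takes time at most $\sqrt{P\delta}$. Thereafter continue with slope $1$.

The function $U$ is $C^1$ and piecewise $C^2$, with $0\le U'\le1$. At the touching point $\mathcal Du\le U'\mathcal D\phi+\frac12U''|\nabla\phi|^2$, using the larger one-sided $U''$ at a junction. Put $\vartheta=|\nabla\phi|^2/P\le1$. On the middle piece
$$\tfrac12U''|\nabla\phi|^2=\vartheta(\ell(u)-N)\le\ell(u)-\vartheta N.$$
On the flat piece $\ell(u)>N$, and on the linear piece $\ell(u)\ge0$. Each case gives (9). □

*Proof of Theorem 3.1(i).* Let $M$ bound $|u_n|$, $|b|$ and $|\gamma u_n|+|f|$. By Lemma A.2, $u_n\ge-C/\Lambda_n(0)\ge-C/V_n(1)$.

Take $R$ from Lemma A.1(ii) and $\phi=-e^{A(x_1+R)}$, with $A$ so large that $\mathcal D\phi<-M$ on $\overline B_R$. Choose $P$ and $N$ so that $|\nabla\phi|^2\le P$ and $N|\nabla\phi|^2/P>M$ there. For $\delta\le1$ we have $V_n(\delta)\ge\delta^2V_n(1)\to\infty$, so for large $n$ Lemma A.3 supplies $t_n$ and $U_n$.

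If the compact set $\{u_n\ge t_n\}$ were non-empty, let $C_n$ be the maximum of $U_n^{-1}(u_n)-\phi$ over it. Then $U_n(\phi+C_n)$ would touch $u_n$ from above, and (9) would give $\mathcal Du_n-\ell_n(u_n)<-M$, contradicting (1). Hence $u_n<\delta$. □

The next result is local, so that it applies also to the call.

**Proposition A.1.** *Let $b,\gamma,f$ be bounded and continuous on an open set $D$. Let $\Lambda_n\to(a,\Lambda)$, and let $u_n$ be uniformly bounded $C^2$ solutions of (1) in $D$. Then the $u_n$ are locally uniformly Lipschitz. If $u_n\to u$, then $u\ge0$ in the hard case, and (P1)–(P3) hold in $D$. Here $F$ is relatively closed and lies in the closure of $\bigcup_n\{u_n>0\}$. If $a>0$, then $\Lambda_n(u_n)\to\infty$ locally uniformly on $D\setminus F$.*

*Proof.* Let $M$ bound $|u_n|$, $|b|$, $|\gamma u_n|+|f|$ and $V_n(1)$. Lemma A.2 gives the Lipschitz estimate and the local bound $\ell_n(u_n)\ge-C$. In the hard case the latter forces $u\ge0$.

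*(P1).* For large $n$ the rates $\Lambda_n(u_n)$ are uniformly bounded on each compact subset of $\Omega$. This is clear in the hard case. In the soft case take a continuity point $z<0$ with $\Lambda(z)<\infty$, and note that $\Lambda_n(u_n)\le\max(\Lambda_n(z),C/|z|)$. Let $\rho$ be a local weak\* limit of the rates. The $W^{2,p}$ estimates and Fatou's lemma give (P1).

*(P2).* Suppose $\phi$ touches from below at a zero $x_0$, with $|\nabla\phi(x_0)|>p>\sqrt{2a}$. Choose $\varepsilon,\delta>0$ with $\varepsilon^2+2V(\delta)<p^2$, and let $H_n$ be as in (7).

Since $u\ge0$, we may replace $\phi$ by $(1-\kappa)\phi+A\phi^2-|\cdot-x_0|^2$, with $\kappa$ small and $A$ large. The touching is then strict, $|\nabla\phi(x_0)|>p$, and $\mathcal D\phi(x_0)>pM/\varepsilon$. Near $x_0$ we have $pH_n(u_n)\ge u-o(1)$, while $H_n(u_n(x_0))\to0$. So $pH_n(u_n)-\phi$ has local minima converging to $x_0$, which contradicts (7).

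*(P3).* Choose $\delta_n\downarrow0$ with $\liminf V_n(\delta_n)\ge a$, and any $N>2M$. Let $t_n$ be the level in Lemma A.3, which does not depend on $P$. Put $F_n=\{u_n\ge t_n\}$ and
$$F=\{x\in D:\ \liminf\nolimits_n\operatorname{dist}(x,F_n)=0\}.\tag{10}$$
This set is relatively closed and contains $\{u>0\}$. On compact subsets of $D\setminus F$ we eventually have $\Lambda_n(u_n)\ge\Lambda_n(t_n)\ge N/\delta_n$.

Suppose (P3) fails for $\phi$ at $x_0$. We may assume that the touching is strict and that, at $x_0$,
$$\text{either}\quad0<|\nabla\phi|^2<2a,\ \ \mathcal D\phi<-M,\qquad\text{or}\quad\nabla\phi=0,\ \ (\mathcal D\phi)^++f<0.\tag{11}$$
Indeed, if $\nabla\phi(x_0)\ne0$ we replace $\phi$ by $(1+\kappa)\phi-A\phi^2$, which is allowed because $\phi\ge0$ on $F$ near $x_0$. In both cases we then add $|\cdot-x_0|^4$.

In the first case choose $P<2a$ with $P/2<|\nabla\phi(x_0)|^2<P$. In the second take $P=a$. Maximise $U_n^{-1}(u_n)-\phi$ over the part of $F_n$ in a small closed ball about $x_0$. As $U_n^{-1}(z)-z\to0$ uniformly, along a subsequence the maximisers tend to $x_0$ and the maxima $C_n$ tend to $0$. At the maximisers $U_n(\phi+C_n)$ touches $u_n$ from above. Passing to the limit in (9) gives $-f(x_0)<-M$ in the first case and $-f(x_0)\le(\mathcal D\phi(x_0))^+$ in the second. Both are impossible. □

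Together with Lemmas A.1 and A.2, this proves Theorem 3.1(ii).

For a pair, define $\underline\ell(z)=z\Lambda(z)$ for $z>0$, $\underline\ell(0)=0$, and $\underline\ell(z)=z\Lambda(z-)$ for $z<0$. A *subsolution* of Problem 1 is a bounded Lipschitz $u$, non-negative in the hard case, which satisfies (P3) and $\mathcal Au+f\ge\underline\ell(u)$ in $\Omega$. Proper subsolutions are defined as before. The function $\underline\ell$ is lower semicontinuous on $(0,\infty)$, and on $\mathbb R$ in the soft case. So by Bony's principle every solution is a subsolution.

**Proposition A.2.** *Let $\Lambda_n$ converge to a regular pair, let $k<k'<k_0$, and let $u$ be a subsolution for $f+k$. Then $\liminf\bar u_{n,k'}\ge u$, and some proper subsolution for $f+k'$ lies above $u$.*

*Proof.* The second claim is trivial if $a=0$.

*Step 1: preparation, and soft pairs.* Put $\varepsilon=(k'-k)/10$, and take $\kappa>0$ with $\kappa\|f+k\|\le\varepsilon$. Replace $u$ by $(1+\kappa)u$. This is a subsolution for the data
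$$\hat f=(1+\kappa)(f+k),\qquad\hat\ell(z)=(1+\kappa)\underline\ell\big(z/(1+\kappa)\big),\qquad\hat a=(1+\kappa)^2a.$$
We shall construct bounded continuous functions $v$, nearly dominating $u$, with
$$\mathcal Av+\hat f+9\varepsilon\ge\ell_n(v).\tag{12}$$
Lemma A.1(iii) then gives $\bar u_{n,k'}\ge v$, and the first claim follows on letting $\kappa\downarrow0$.

Let $M_1=\|u\|+1$ and $M_2=1+\|\hat f\|+M_1\|\gamma\|$. Let $m_n\in[-M_1,0)$ solve $\ell_n(m_n)=-M_2$, in which case the constant $m_n$ satisfies (12). If there is no solution, put $m_n=-M_1$. In either case $\ell_n\ge-M_2$ on $[m_n,\infty)$. For a hard pair, a solution exists for large $n$ and $m_n\to0$.

We claim that, for each fixed $s>0$ and all large $n$,
$$\ell_n\le\hat\ell+\varepsilon\quad\text{on }[m_n,M_1]\text{ (soft case)},\qquad\text{on }[s/2,M_1]\text{ (hard case)}.\tag{13}$$
Let $z_n\to z$ be points of these intervals. If $z=0$, the pair is soft, and $\ell_n(z_n)$ and $\hat\ell(z_n)$ both tend to zero. Otherwise take a continuity point $z'$ of $\Lambda$ strictly between $z$ and $z/(1+\kappa)$. Then $\Lambda(z')<\infty$; for $z<0$ this follows from $\ell_n(z_n)\ge-M_2$. Monotonicity gives $\limsup\ell_n(z_n)\le z\Lambda(z')\le\liminf\hat\ell(z_n)$, which proves (13).

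For a soft pair, $v=\max(u,m_n)$ now satisfies (12), and we are done.

Assume from now on that the pair is hard and $u\not\equiv0$, the case $u\equiv0$ being settled by constants. Choose $r>0$ with
$$2r\big((\operatorname{Lip}u+\sqrt{2\hat a})\operatorname{Lip}b+M_1\operatorname{Lip}\gamma+\operatorname{Lip}\hat f\big)\le\varepsilon,\tag{14}$$
and put $u^r(x)=\max_{\overline B_r(x)}u$. For a radial function $\psi=\psi(|\cdot-y|-r)$, at distance at least $r/2$ from $y$,
$$|\mathcal A\psi-\tfrac12\psi''|\le(d/r+\|b\|)|\psi'|+\|\gamma\||\psi|.\tag{15}$$

*Step 2: $a>0$.* Fix $p>0$ with $2a<p^2<2\hat a$, and put $N=M_2+(d/r+\|b\|)p$. The function $\tilde\ell(z)=2\int_{z/2}^z\Lambda$ is continuous on $(0,\infty)$, integrable at $0$, and dominates $\underline\ell$ there. By regularity we can choose $s\in(0,1)$ with
$$\hat\ell(s)\le\varepsilon,\qquad\|\gamma\|s\le\varepsilon,\qquad p^2-4\int_0^s(\tilde\ell+N)>2a.$$
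Since $V_n(s)\to V(s)$, for large $n$ the quantity
$$q(z)^2=p^2-4\int_z^s(\ell_n^++N)$$
is positive on $[m_n,s]$. Let $\psi$ solve $\psi'=-q(\psi)$ from $\psi(0)=s$ until it reaches $m_n$, and be constant thereafter. With $E=\{\operatorname{dist}(\cdot,F)\le r\}$, define
$$v=s+u^r\ \text{ on }E,\qquad v=\psi(\operatorname{dist}(\cdot,F)-r)\ \text{ off }E.$$
As $u^r=0$ on $\partial E$, this function is Lipschitz. Also $v\ge u+m_n$.

Off $E$, $v$ is a maximum of the constant $m_n$ and of radial functions with $\frac12\psi''=\ell_n^+(\psi)+N$. By (15) these satisfy (12), and hence so does $v$.

Suppose $\phi$ touches $v$ from above at $x\in E$. Choose $y\in F\cap\overline B_r(x)$ with $u(y)=u^r(x)$. Then $\tilde\phi=\phi(\cdot+x-y)-s$ touches $u$ from above on $F$ at $y$. We claim that
$$\mathcal A\tilde\phi(y)+\hat f(y)\ge\hat\ell(u(y)).\tag{16}$$
This is immediate if $u(y)>0$. If $u(y)=0$, then $v(x)=s$ and $v\ge\psi(|\cdot-x|)$, so $|\nabla\phi(x)|\le p<\sqrt{2\hat a}$. By (P3), $\nabla\phi(x)=0$ and $(\frac12\Delta\phi(x))^++\hat f(y)\ge0$. Since $\phi\ge\phi(x)$ on $\overline B_r(y)$ near $x$, the Hessian of $\phi$ at $x$ is non-negative, and (16) follows.

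As $\hat\ell(z)/z$ is non-increasing for $z>0$, $\hat\ell$ is subadditive on $[0,\infty)$. So (13), (14) and (16) give
$$\mathcal A\phi(x)+\hat f(x)\ge\hat\ell(u(y))-2\varepsilon\ge\hat\ell(v(x))-3\varepsilon\ge\ell_n(v(x))-4\varepsilon.$$
This proves (12).

Now repeat the construction with $\tilde\ell$ and $0$ in place of $\ell_n^+$ and $m_n$. We obtain a compactly supported Lipschitz function $v\ge u$ with $\mathcal Av+f+k'\ge\underline\ell(v)$ on $\{v>0\}$. From any point of $\partial\{v>0\}$, it increases towards the nearest point of $F$ with slope $q(0)>\sqrt{2a}$. So it is a proper subsolution.

*Step 3: construction for $a=0$.* Let $F=\overline{\{u>0\}}$, which is compact by Lemma A.1. Put $\omega^2=4\int_0^s\hat\ell+60(M_2+\varepsilon)s$, and take any $s\in(0,1)$ so small that
$$u^r>s\ \text{ on }\{\operatorname{dist}(\cdot,F)\le r/2\},\qquad2s\le\varepsilon r^2,\qquad(d/r+\|b\|)\omega+\|\gamma\|s\le\varepsilon.\tag{17}$$
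We keep $u^r$ above level $s$ and rebuild it below. For $y\in\{u\ge s\}$ define $p_y,q_y\ge0$ by
$$p_y^2=4\max_{0\le t\le s}\int_t^s\big(\hat\ell-\hat f(y)-4\varepsilon\big),\qquad q_y(z)^2=p_y^2-4\int_z^s\big(\ell_n-\hat f(y)-7\varepsilon\big).$$
For large $n$ we have $|m_n|\le s$ and, uniformly in $y$,
$$4\varepsilon(s-z)\le q_y(z)^2\le\omega^2,\qquad z\in[m_n,s].\tag{18}$$
The upper bound follows from $\ell_n\ge-M_2$. For $z\ge s/2$ the lower bound follows from (13). For $z\le s/2$, use the fact that $V_n\to V$ uniformly on $[0,s]$, because $a=0$. This gives $\int_z^s\ell_n\le\int_{z^+}^s\hat\ell+o(1)$, and so $q_y(z)^2\ge12\varepsilon(s-z^+)-o(1)$.

Let $\psi_y$ be the inverse of $z\mapsto\int_z^sdt/q_y(t)$, extended by the constant $m_n$. By (17) and (18) it falls from $s$ to $m_n$ within distance $r$, and it is jointly continuous in $y$ and its argument. While it falls, $\frac12\psi_y''=\ell_n(\psi_y)-\hat f(y)-7\varepsilon$. By (14), (15) and (17), the function $\psi_y(|\cdot-y|-r)$ therefore satisfies (12) outside $\overline B_r(y)$.

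With $E=\{u^r\ge s\}$, define the continuous function
$$v=u^r\ \text{ on }E,\qquad v=\max_{y:\,u(y)\ge s}\psi_y(|\cdot-y|-r)\ \text{ off }E.$$
It satisfies (12) off $E$, and $v\ge u-2s$. Since $s$ is arbitrarily small, it remains only to check (12) on $E$.

*Step 4: the junction.* Let $\phi$ touch $v$ from above at $x\in E$, and let $y$ maximise $u$ over $\overline B_r(x)$. If $u(y)>s$ or $|x-y|<r$, then $v=u^r$ near $x$. A translate of $\phi$ then touches $u$ at $y$, and (12) follows from (13) and (14).

So suppose $u(y)=s$ and $|x-y|=r$. Then $v\ge\psi_y((|\cdot-y|-r)^+)$, with equality at $x$. If $p_y=0$, the even extension of $\psi_y$ is $C^2$ near $0$. The corresponding radial function touches $v$ from below at $x$ and satisfies (12) there, and hence so does $\phi$.

We finish by showing that $p_y>0$ is impossible, because $u$ would have a concave corner at $y$. Put $e=(y-x)/r$ and $\delta(x')=|x'-x|-r$, so that $\delta(x')\ge e\cdot(x'-y)$. The lower bound on $v$ gives $\nabla\phi(x)=\alpha e$ with $0\le\alpha\le p_y$. For $x'$ near $y$, either $u(x')<s$ or $u(x')\le\phi(x'+x-y)$. Therefore
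$$u\le s+p_y\delta+C|\cdot-y|^2\quad\text{near }y,\text{ where }\delta\ge0.\tag{19}$$

For the other side we use a barrier. Since $p_y>0$ and $\hat\ell$ is lower semicontinuous, there are $t_0\in(0,s)$, $p_1>p_y$ and $\check\ell\in C_c^\infty(0,s)$ with $0\le\check\ell\le\hat\ell$ such that
$$p_1^2<4\int_{t_0}^s\big(\check\ell-\hat f(y)-3\varepsilon\big).$$
Solve $\frac12\Psi''=\check\ell(\Psi)-\hat f(y)-3\varepsilon$ with $\Psi(0)=s$ and $\Psi'(0)=p_1$. Conservation of energy shows that $\Psi>t_0$ everywhere, and that $|\Psi'|\le\omega$ wherever $\Psi\le s$. Hold $\Psi$ constant beyond a small positive argument, so that $\Psi>s$ on $(0,\infty)$.

On $F\cap\overline B_r(x)$ we have $u\le s$ and, by (17), $\delta>-r/2$. So $\Psi(\delta+t)>u$ on this set when $t=r/2$. Now decrease $t$. At a first contact with $t>0$ we would have $t_0<u\le s$ and $\delta\le-t$, so the contact point would be interior to the set. There (14), (15) and (17) give
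$$\mathcal A[\Psi(\delta+t)]+\hat f\le\check\ell(u)-\varepsilon<\hat\ell(u),$$
which is impossible for a subsolution. Hence $u\le\Psi(\delta)$ on the set. For any $p_2\in(p_y,p_1)$ we conclude that
$$u\le s+p_2\delta\quad\text{near }y,\text{ where }\delta\le0.\tag{20}$$

By (19) and (20), the function $s+\frac12(p_y+p_2)\delta-A\delta^2+C|\cdot-y|^2$ touches $u$ from above at $y$ for every $A$. Letting $A\to\infty$ contradicts the subsolution property. □

*Proof of Theorem 3.1(iii).* Let $u_k^*$ be the supremum of the proper subsolutions for $f+k$. This class contains $0$ in the hard case and is non-empty by part (ii) in the soft case. The supremum is finite and non-decreasing in $k$. Discard the countably many $k$ at which $k\mapsto u_k^*(x)$ is discontinuous for some $x\in\mathbb Q^d$.

For a remaining $k$, let $u$ be a limit point of $\bar u_{n,k}$. By Proposition A.2, $u\ge u^*_{k''}$ for all $k''<k$. Also every subsolution for $f+k$, including $u$, lies below $u^*_{k'}$ for all $k'>k$. Hence $u=u_k^*$ on $\mathbb Q^d$. By continuity the limit point is unique and dominates every subsolution.

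It remains to show that $u$ is proper when $a>0$. Absorb $k$ into $f$, and suppose (P3) fails for $F=\overline\Omega$ at $x_0$. Normalise $\phi$ so that the touching is strict and (11) holds. Choose rational points $x_j\to x_0$ in $\Omega$, and proper subsolutions $v_j\le u$ with $v_j(x_j)>0$.

Maximise $v_j-\phi$ over the part of $\overline{\{v_j>0\}}\subseteq\overline\Omega$ in a small closed ball about $x_0$. The maximisers $y_j$ tend to $x_0$, and $v_j(y_j)\to0$. For large $j$, (11) contradicts the interior inequality for $v_j$ if $v_j(y_j)>0$, and contradicts (P3) for $v_j$ if $v_j(y_j)=0$. □

**Remark A.1.** If $a>0$, the constant $t_n$ used in (10) is a supersolution of (1) for large $n$. Starting the iteration of Lemma A.1 from it produces equilibria with $u_n\le t_n$, and hence $u_n\to0$.

## Appendix B. Proofs of the remaining theorems

In a test problem $\mathcal A=\frac12\partial^2-\beta$. Every bounded Lipschitz $f$ with $\limsup_{|x|\to\infty}f<0$ occurs, for the payoff $g=\mathcal A^{-1}f$.

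**Lemma B.1.** *Consider a test problem, and let $\Lambda_n\to(a,\Lambda)$.*

(i) *For each $A\ge2$ there is $N$, independent of $f$, with the following property. If $f\ge N$ within distance $\sqrt{A+\|f\|/\beta}$ of $x_0$, then $\bar u_n(x_0)\ge A$ for all $n$.*

(ii) *Let $a>0$, let $u$ be a limit of equilibrium premia, and let $F$ be given by (10). Let $x_1\in F$ be an endpoint of an open interval disjoint from $F$. Then (P2) fails at $x_1$ if $a$ is replaced by any smaller number.*

*Proof.* (i) Take $N=1+\beta A+\sup_n(A\Lambda_n(1)+V_n(A))$, and solve $\frac12v''=\ell_n(v)+\beta v-N$ with $v(x_0)=A$ and $v'(x_0)=0$. Then
$$(v')^2=4\int_v^A(N-\ell_n(z)-\beta z)\,dz\ge4(A-v),$$
so $v\le A-(x-x_0)^2$. Thus $\max(v,-\|f\|/\beta)$ is a subsolution of (1), and Lemma A.1(iii) applies.

(ii) By Lemma A.2, $u_n''\ge-C$, so $u$ has one-sided derivatives. Let $\alpha\ge0$ be its slope at $x_1$ in the direction away from the interval. For any $\varepsilon>0$, a linear function of slope $\alpha+\varepsilon$ touches $u$ from above on $F$, so $\alpha\ge\sqrt{2a}$. Linear functions with any slope in $(0,\alpha)$ touch $u$ from below. □

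*Proof of Theorem 3.2.* (i) Suppose the conclusion fails. Then one subsequence converges to a pair $(a,\Lambda)$, and another explodes or converges to a different pair $(a',\Lambda')$.

Fix $A\ge2$ and a large $N$. Take $f=N$ on a long interval and $f=-N-1$ outside a compact set, with $\|f\|=N+1$. Choose $k\in(0,1)$ for which $\bar u_{n,k}$ converges, to $u$ say. By Lemma B.1(i), $\sup u\ge A$. This excludes explosion, so $u$ solves Problem 1 for both pairs.

Suppose $z<0$ and $\Lambda(z)<\infty$. Then, for large $N$, $u$ takes a value at most $z$. Otherwise (P1) would give $\frac12u''\ge N+\beta z+z\Lambda(z)>0$ on a half-line, although $u$ is bounded. The primed problem then shows that $\Lambda'$ is finite on $(z,\infty)$. By symmetry, $\{\Lambda<\infty\}$ and $\{\Lambda'<\infty\}$ have the same interior $I$. Moreover the range of $u$ covers any given compact subset of $I$ when $A$ and $N$ are large.

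If $\Lambda\ne\Lambda'$, there is an open interval $J$ with compact closure in $I\setminus\{0\}$ on which, say, $\inf\Lambda>\sup\Lambda'$. The two versions of (P1) then disagree on the non-empty open set $u^{-1}(J)$. So $\Lambda=\Lambda'$ and, say, $a>a'$. Now Lemma B.1(ii) at $x_1=\max F$ contradicts (P2) for $a'$.

(ii) We have $a>0$ and $z\Lambda(z)\ge4m>0$ on some interval $(0,z_0]$. Put $\beta=4m/z_0$, and consider the rules (2) with $\epsilon_n=n^{-2}$ and with $\epsilon_n=n^{-1/2}$.

By Lemma B.1(i), for any $R>1$ we can choose $x_0>R$ and $f$, with $\|f\|$ independent of $R$, as follows. We have $f=m$ on $[-R,R]$, $f\ge m$ on $[-x_0,x_0]$, and $f=-2m$ outside a compact set. Further, $\bar u_{n,k}(\pm x_0)\ge2$ for both sequences and all $k\in(0,m)$. Fix such a $k$.

For the first sequence $\ell_n(n^{-2})\le1/n$, so for large $n$ the constant $n^{-2}$ is a subsolution on $[-x_0,x_0]$. Replacing $\bar u_{n,k}$ by $\max(\bar u_{n,k},n^{-2})$ on this interval gives a global subsolution. By maximality, $\bar u_{n,k}\ge n^{-2}$ there. The second term of (2) then plays no part, and Proposition A.1 shows that every limit point satisfies (P2) with $a=0$ in $(-x_0,x_0)$.

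For the second sequence $\Lambda_n\ge n\wedge\Lambda$, so $\ell_n(z)+\beta z\ge4m$ for $z\ge4m/n$. Thus $\bar u_{n,k}''\ge4m$ on $[-R,R]\cap\{\bar u_{n,k}>4m/n\}$. The premia are bounded independently of $R$, so for large $R$ this forces $\bar u_{n,k}\le4m/n$ on $[-1,1]$.

On the other hand $\Lambda_n\le n(1+3a)$, so $t_n>4m/n$ if the constant $N$ used to define (10) is large enough. Hence, for any limit point, $F$ misses $(-1,1)$. By Lemma B.1(ii), (P2) with $a=0$ fails at $\min(F\cap[0,\infty))<x_0$.

The two sequences of premia therefore have no common limit point. Interleaving the rules completes the proof. □

*Proof of Theorem 4.1.* Let $v_k$ be the optimal premium for $f+k$, so that $v:=v_0=(w-g)/h$. We recall its regularity. For the rules $n\wedge n^2z^-$, Lemma A.2 bounds $\ell_n(u_n)$, and this quantity is non-positive. A limit point $u$ is therefore a non-negative $W^{2,p}_{loc}(\mathbb R^d)$ function with $\mathcal Au+f+k\le0$, with equality on $\{u>0\}$. Itô's formula identifies it with $v_k$. In particular $v_k$ is $C^1$, and it has compact support by Lemma A.1.

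(i) The two conditions say that $\Lambda_n$ converges to the hard pair with $a=0$ and $\Lambda=0$ on $[0,\infty)$. For this pair $v_k$ is a subsolution for $f+k$. So Proposition A.2 gives $\liminf\bar u_n\ge v_k\ge v+k\chi$ for all $k<0$. As $\bar u_n\le v$, the conditions are sufficient.

Conversely, suppose $\bar u_n\to v$. No subsequence explodes, since $v\not\equiv0$. Let $(a,\Lambda)$ be any subsequential limit, so that $v$ solves Problem 1 for this pair. The pair is hard, because otherwise (P1) would fail far from the origin, where $v=0$ and $f<0$. On $\{v>0\}$ we have $\rho=0$, and $v$ takes all small positive values, so $\Lambda=0$ on $(0,\infty)$.

If $a>0$, take $x_1\in F$ of largest norm. Both $v$ and $\nabla v$ vanish on $\{|x|\ge|x_1|\}$. So $\varepsilon(|x_1|-|x|)$ touches $v$ from above on $F$ at $x_1$ for every $\varepsilon>0$, contrary to (P3). Hence $a=0$, and the conditions are necessary.

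(ii) Let $u$ be the naive premium and $\rho=\Lambda_n(v)$. Fix $\delta>0$. For large $n$ we have $\delta\Lambda_n(0)\ge\|f\|$ and $\Lambda_n(\delta)\|v\|\le\delta$. Then, almost everywhere,
$$(\rho-\mathcal A)(v-u)=\rho v-f1_{\{v=0\}}\le\delta(\rho+1)\le\delta(\rho-\mathcal A)\chi.$$
Itô's formula gives $0\le v-u\le\delta\chi$. □

*Proof of Theorem 5.1.* Write $S=Ke^{\sigma x}$. Then $\mathcal L-\beta=\frac12(\partial+\theta')(\partial-\sigma\theta)$ for some $\theta'>0$.

For a rule, $\ell'$ is bounded above on $[-1,\infty)$. So for large $\lambda_0$ the map
$$G\mapsto(\beta+\lambda_0-\mathcal L)^{-1}\big[\lambda_0G-g\,\ell(G/g-1)1_{\{x>0\}}\big]$$
is monotone and preserves $\{0\le G\le w\}$. Its iterates from $0$ increase to a fixed point, which is an equilibrium by the Feynman–Kac formula.

Let $G_n$ be any equilibria, and put $u_n=G_n/g-1$ for $x>0$. Since $0\le G_n\le w$, Proposition A.1 applies on $(\delta,\infty)$ for every $\delta>0$. We first show that $u_n$ stays away from zero near the strike.

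Put $J=G_n'-\sigma\theta G_n$. Then $J(0)=0$ and $J'+\theta'J=2g\ell_n(u_n)$ for $x>0$. Hence
$$J(x)\le2\int_0^xg\,\ell_n(u_n)^+,\qquad gu_n'=J-(1+u_n)(g'-\sigma\theta g).$$
Let $c_0=\sigma K/3$, and take $\delta$ so small that $g'-\sigma\theta g\ge2c_0$ on $(0,\delta]$. On any initial part of this interval on which $J\le c_0$, we have
$$gu_n'\le-c_0/2\quad\text{wherever }u_n\ge-\tfrac14.\tag{21}$$
There $u_n$ crosses each level in $[0,1]$ at most once. Changing variables on $\{0\le u_n\le1\}$, and using $g\ell_n(u_n)\le\Lambda_n(1)w$ on $\{u_n>1\}$, we obtain
$$J\le2g(\delta)^2V_n(1)/c_0+2\delta\Lambda_n(1)w(\delta).$$
For small $\delta$ this is less than $c_0$, uniformly in $n$. So (21) holds throughout $(0,\delta]$. Since $\liminf u_n(\delta)\ge0$ and $\int_{0+}dx/g=\infty$, there is $\delta'>0$ with $u_n\ge1$ on $(0,\delta']$ for all large $n$.

Pass to a subsequence with $G_n\to G$ and $u_n\to u$. We now label points by their price $S$. We have $u\ge0$, and $u=0$ for $S\ge L^*$. Let $L_1\in(K,L^*]$ be the first zero of $u$. Below $L_1$ the stopping rates tend to zero locally uniformly, so $G=G_{L_1}$ there.

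The function $\phi_L=(L-K)(S/L)^\theta/(S-K)-1$ vanishes at $L$, and its $x$-derivative there is $-p(L)$, where
$$p(L)=\sigma\Big(\frac L{L-K}-\theta\Big).$$
The function $p$ is strictly decreasing, with $p(L^*)=0$ and $p(L_a)=\sqrt{2a}$. If $L_1<L^*$, then $\phi_{L_1}$ touches $u$ from below at $L_1$. So in all cases (P2) gives $L_1\ge L_a$. This completes the proof when $a=0$.

If $a>0$, let $L_2\in[L_1,L^*]$ be the largest point of $F$, with coordinate $x_2$. We have $G_{L_2}\ge G_{L_1}$ and $G_{L_2}\ge g$. The maximum principle on each component of $\{u>0\}$ gives $G\le G_{L_2}$ below $L_2$. So $\phi_{L_2}+\varepsilon(x_2-x)$ touches $u$ from above on $F$ at $x_2$, for every $\varepsilon>0$. By (P3), $p(L_2)\ge\sqrt{2a}$. Therefore $L_1=L_2=L_a$ and $G=G_{L_a}$.

Finally, the stopping rates tend to zero uniformly on $\{S\le L\}$ for each $L<L_a$. By Proposition A.1 they tend to infinity locally uniformly on $\{S>L_a\}$. Since $S$ enters $(L_a,\infty)$ immediately after reaching $L_a$, the stopping times converge as stated. □

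## References

[1] Abedin, F., W.M. Feldman and K. Stinson: (2026), Variational properties of Perron's extremal solutions in the Bernoulli one-phase problem. arXiv:2609.14981.

[2] Allen, M., D. Kriventsov and H. Shahgholian: (2024), The free boundary for semilinear problems with highly oscillating singular terms. arXiv:2405.10418.

[3] Alt, H.W. and L.A. Caffarelli: (1981), Existence and regularity for a minimum problem with free boundary. *J. Reine Angew. Math.* 325, 105–144.

[4] Alt, H.W. and D. Phillips: (1986), A free boundary problem for semilinear elliptic equations. *J. Reine Angew. Math.* 368, 63–107.

[5] Berestycki, H., L.A. Caffarelli and L. Nirenberg: (1990), Uniform estimates for regularization of free boundary problems. In *Analysis and Partial Differential Equations*, Dekker, 567–619.

[6] Bony, J.-M.: (1967), Principe du maximum dans les espaces de Sobolev. *C. R. Acad. Sci. Paris Sér. A* 265, 333–336.

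[7] Caffarelli, L.A. and S. Salsa: (2005), *A Geometric Approach to Free Boundary Problems*. American Mathematical Society.

[8] Dong, Y.: (2022), Randomized optimal stopping problem in continuous time and reinforcement learning algorithm. arXiv:2208.02409.

[9] Dupuis, P. and H. Wang: (2002), Optimal stopping with random intervention times. *Advances in Applied Probability* 34(1), 141–157.

[10] Gad, K.S.T. and J.L. Pedersen: (2015), Rationality parameter for exercising American put. *Risks* 3(2), 103–111.

[11] Gilbarg, D. and N.S. Trudinger: (2001), *Elliptic Partial Differential Equations of Second Order*. Springer.

[12] Gnedenko, B.V. and A.N. Kolmogorov: (1954), *Limit Distributions for Sums of Independent Random Variables*. Addison-Wesley.

[13] Hobson, D. and M. Zeng: (2020), Randomised rules for stopping problems. Manuscript dated 24 April 2020, University of Warwick.

[14] Krylov, N.V.: (1980), *Controlled Diffusion Processes*. Springer.

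[15] Lange, R.-J. and D. Ralph: (2026), Poisson optimal stopping and its high-intensity limit. arXiv:2612.14872.

[16] Lederman, C. and N. Wolanski: (2006), A two phase elliptic singular perturbation problem with a forcing term. *J. Math. Pures Appl.* 86, 552–589.

[17] McKelvey, R.D. and T.R. Palfrey: (1998), Quantal response equilibria for extensive form games. *Experimental Economics* 1, 9–41.

[18] Strack, P. and P. Viefers: (2021), Too proud to stop: regret in dynamic decisions. *Journal of the European Economic Association* 19(1), 165–199.
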